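\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Monotonicity without Stability in Denumerable State Average Cost Continuous Time Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract} A theorem of Cao and Xie gives an average-cost optimal stationary policy for a continuous-time Markov decision process on $\{0,1,2,\dots\}$ with finitely many actions. It assumes that the discounted value functions are increasing, and that some policy empties the system in finite expected time and at finite expected cost. This paper asks what the first assumption gives without the second. For nonexplosive models with bounded cost rates and possibly unbounded transition rates, it gives three things. The vanishing discount limit exists and equals the optimal average cost. There are stationary policies that are $\eps$-optimal from all states at once. An optimal stationary policy exists whenever the optimal average cost attains its supremum, in particular when it is constant. For unbounded cost rates, the first conclusion and $\eps$-optimality from each given state hold if every state has finitely many successors and a drift inequality, which requires no recurrence, is satisfied. Among all denumerable partially ordered state spaces, the bounded-cost results are valid exactly when each state lies below all but finitely many states. They therefore fail for two-dimensional state vectors.
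\\
\textit{Keywords}: Markov decision processes; Average-cost criterion; Monotone value function; Unstable queues; Stationary policy

\section{Introduction}

Controlled queues with unlimited buffers are commonly modeled as continuous-time Markov decision processes (CTMDP) with denumerably many states. Under the average-cost criterion, a denumerable model may have no nearly optimal stationary policy, even with bounded costs and finitely many actions~\cite{ross}. Existence proofs for queues therefore use special features of the model, most often the following two. The first is monotonicity: a longer queue has a higher optimal discounted cost. The second is stability: some policy empties the queue in finite expected time and at finite expected cost. Monotonicity usually comes from a coupling and holds at every load, whereas stability is lost in critically loaded and overloaded systems. This raises the question of what monotonicity gives by itself.

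In 1989, Sennott~\cite{sen89} combined the two features in discrete time; see also~\cite{sen99}. In 2015, Cao and Xie~\cite{cx} did so for CTMDP with unbounded rates, building on~\cite{ghl}, and remarked that their result holds equally for scalar and vector states. In these works stability serves to bound the relative discounted values. The weaker conditions of~\cite{schal,fkz,fkp} still ask that these values stay finite along some sequence of discount factors. They lead to a constant optimal cost and to a solution of the average-cost optimality inequality (ACOI) that is bounded below. Other approaches use a cost that penalizes instability~\cite{borkar}, or recurrence conditions on all stationary policies~\cite{dh,xgc}. Without recurrence, Renault~\cite{renault} obtains a long-run value from precompactness of a family of value functions, which forces the finite-horizon values to converge uniformly. To our knowledge, monotonicity has not been studied as a condition in its own right.

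We show that for scalar states and bounded costs it is enough. The normalized discounted values converge to the optimal average cost, uniformly $\eps$-optimal stationary policies exist, and an optimal one exists if the optimal average cost attains its supremum. Convergence, and $\eps$-optimality from a given state, extend to unbounded costs when each state has finitely many successors and a weak drift inequality holds. The results cover models in which the optimal cost takes infinitely many values, and models in which the ACOI has no solution bounded below and the convergence is not uniform. The proof rests on an alternative: either escape to infinity does no harm, or the discounted optimal policies keep the process tight, so that a form of stability is a conclusion. We also determine all partial orders for which the bounded-cost results hold. The componentwise order in two or more dimensions is not among them. Once stability is removed, scalar and vector states behave differently.

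Section 2 describes the model and states the two theorems. Section 3 proves the existence theorem. Section 4 proves the characterization of the orders and examines the assumptions on the cost. Section 5 treats a queue whose jobs generate further jobs.

\section{Model and Main Results}

We work with a CTMDP $\{x(t):t\ge0\}$ given by the following data:
\begin{enumerate}
\item a countably infinite state space $S$ with a partial order $\le$;
\item nonempty action sets $A(i)$ contained in a finite set $A$;
\item transition rates $q(j|i,a)\ge 0$ for $j\ne i$, with $q_i(a):=-q(i|i,a)=\sum_{j\ne i}q(j|i,a)<\infty$;
\item finite cost rates $c(i,a)\ge0$.
\end{enumerate}
We write $\Pi$ for the randomized Markov policies and $F$ for the stationary policies. As in~\cite{cx,ghl}, members of $F$ are deterministic. Throughout, the process is assumed to be nonexplosive under every policy. For $\pi\in\Pi$ and $\alpha>0$ let
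\[
J_\alpha(i,\pi)=\int_0^\infty e^{-\alpha t}E_i^\pi[c(x(t),\pi_t)]\,dt,\qquad
J_c(i,\pi)=\limsup_{T\to\infty}\frac1T\int_0^T E_i^\pi[c(x(t),\pi_t)]\,dt .
\]
Their infima over $\Pi$ are $J_\alpha^*(i)$ and $J_c^*(i)$, and we put $v_\alpha=\alpha J_\alpha^*$. A policy $\pi$ is optimal if $J_c(i,\pi)=J_c^*(i)$ for all $i$.

We use the following standard facts~\cite[Chapters 4 and 5]{ghl}. The function $J_\alpha^*$ solves
\begin{equation}\label{dcoe}
J(i)=\min_{a\in A(i)}\frac{c(i,a)+\sum_{j\ne i}q(j|i,a)J(j)}{\alpha+q_i(a)},\qquad i\in S,
\end{equation}
and is the limit of the iterates of the right side started from zero. A policy $f_\alpha\in F$ attaining the minimum satisfies $J_\alpha(\cdot,f_\alpha)=J_\alpha^*$. The Abelian inequality gives
\begin{equation}\label{abel}
\limsup_{\alpha\to0}v_\alpha(i)\le J_c^*(i),\qquad i\in S.
\end{equation}

For $\theta\in F$, the cost vector, rate matrix and transition function are denoted by $c^\theta$, $Q^\theta$ and $P_t^\theta$. For $D\subseteq S$ let $\tau_D=\inf\{t\ge0:x(t)\notin D\}$. The next lemma is the usual drift estimate.

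\begin{lemma}\label{drift}
Let $\theta\in F$.

(i) Let $C\subseteq S$ be closed under $\theta$. If $u:C\to[0,\infty)$ and a bounded function $w$ satisfy $c^\theta+Q^\theta u\le w$ on $C$, then
\[
E_i^\theta\int_0^t c^\theta(x(s))\,ds\le u(i)+E_i^\theta\int_0^t w(x(s))\,ds,\qquad i\in C,\ t\ge0.
\]

(ii) Let $u$ be bounded. If $Q^\theta u\ge0$, then $u(x(t))$ is a submartingale under $\theta$. If $Q^\theta u=0$ on $D$, then $u(x(t\wedge\tau_D))$ is a martingale.
\end{lemma}

\begin{proof}
Apply Dynkin's formula up to the exit time from a finite set, and let the set increase to $C$ or to $S$. The exit times tend to infinity by nonexplosion. In (i), discard the nonnegative terminal term and use monotone convergence for $c^\theta$. All other terms converge boundedly.
\end{proof}

The word ``increasing'' is used in the weak sense, and $\N=\{0,1,2,\dots\}$.

\begin{definition}
The model is \emph{monotone} if $J_\alpha^*$ is increasing on $S$ for every $\alpha>0$. The order is \emph{ray-like} if, for every $i\in S$, all but finitely many $j\in S$ satisfy $j\ge i$.
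\end{definition}

The usual order on $\N$, which is the setting of~\cite[Theorem 2.1]{cx}, is ray-like. Its reverse is not, and neither is the componentwise order on $\N^k$ for $k\ge2$.

\medskip
\noindent{\bf Assumption B:} At least one of the following holds.

(B1) The cost rate $c$ is bounded.

(B2) For every $i$ and $a$, only finitely many $j$ have $q(j|i,a)>0$, and there are a function $r:S\to[0,\infty)$ and a constant $K$ such that
\begin{equation}\label{weak}
\min_{a\in A(i)}\Big\{c(i,a)+\sum_{j\in S}q(j|i,a)r(j)\Big\}\le K,\qquad i\in S.
\end{equation}

\begin{theorem}\label{main}
Suppose that the order is ray-like, the model is monotone and Assumption B holds. Then:

(i) For every $i\in S$,
\[
\lim_{\alpha\to0}\alpha J_\alpha^*(i)=J_c^*(i)=\inf_{\theta\in F}J_c(i,\theta).
\]

(ii) Under (B1), for every $\eps>0$ there is $\theta\in F$ with $J_c(i,\theta)\le J_c^*(i)+\eps$ for all $i\in S$.

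(iii) Under (B1), an optimal stationary policy exists if $J_c^*$ attains its supremum over $S$, and in particular if $J_c^*$ is constant.
\end{theorem}

\begin{theorem}\label{char}
For a countably infinite partially ordered set $S$, the following are equivalent.

(a) The order is ray-like.

(b) Every monotone model on $S$ with bounded cost satisfies $J_c^*=\inf_{\theta\in F}J_c(\cdot,\theta)$.

(c) Every monotone model on $S$ with bounded cost satisfies $J_c^*=\lim_{\alpha\to0}\alpha J_\alpha^*$.

(d) Every monotone model on $S$ with bounded cost in which $J_c^*$ attains its supremum has an optimal stationary policy.

\noindent If (a) fails, the counterexamples can be taken with two actions, bounded transition rates and finitely many successors of each state.
\end{theorem}

{\bf Remark 1:} Besides monotonicity, \cite{cx} assumes a $0$-standard policy $d$, under which the passage from any $i$ to $0$ has finite expected duration and finite expected cost $c_{i,0}(d)$. Such a policy gives (\ref{weak}), with $r(0)=0$ and $r(i)=c_{i,0}(d)$ for $i\ne0$. However, (\ref{weak}) implies no recurrence. It holds with $r=0$, whatever the rates are, if $\min_a c(i,a)$ is bounded in $i$.

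{\bf Remark 2:} The condition on the supremum in Theorem~\ref{main}(iii) cannot be dropped (Section 5). Parts (ii) and (iii) can fail under (B2), and part (i) can fail without (\ref{weak}) (Section 4).

{\bf Remark 3:} Statement (c) does not involve stationary policies. On $\N^2$ there is a monotone model in which the vanishing discount limit exists, but from some state every policy in $\Pi$ costs at least twice this positive limit.

\section{Proof of Theorem~\ref{main}}

The hypotheses of Theorem~\ref{main} are in force in this section. Under (B1) put $r=0$ and $K=\sup c$. In both cases there is $d\in F$ with $c^d+Q^dr\le K$, and Lemma~\ref{drift}(i) gives $0\le v_\alpha\le K+\alpha r$. Hence the sums in (\ref{dcoe}) are finite, and
\begin{equation}\label{opt}
v_\alpha=c^{f_\alpha}+Q^{f_\alpha}J_\alpha^*\le c^\theta+Q^\theta J_\alpha^*,\qquad \theta\in F.
\end{equation}
For $\theta\in F$ define the stochastic matrix $U_\alpha^\theta=\alpha\int_0^\infty e^{-\alpha t}P_t^\theta\,dt$. Then $U_\alpha^\theta c^\theta\ge v_\alpha$, with equality for $\theta=f_\alpha$. The resolvent identity $U_\alpha^\theta=(\alpha/\beta)U_\beta^\theta+(1-\alpha/\beta)U_\alpha^\theta U_\beta^\theta$ gives the entrywise bound
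\begin{equation}\label{res}
U_\alpha^\theta\ge(1-\alpha/\beta)\,U_\alpha^\theta U_\beta^\theta,\qquad 0<\alpha<\beta.
\end{equation}
For a measure $\mu$ and a function $u$ we write $\mu u=\sum_j\mu(j)u(j)$.

We begin with the vanishing discount limit. Comparing two time scales is a familiar device under uniform convergence~\cite{ls,renault}. Here the order gives uniformity on one side, and that is sufficient.

\begin{proposition}\label{limit}
The limit $g=\lim_{\alpha\to0}v_\alpha$ exists pointwise. It is increasing, $0\le g\le K$, and $Q^\theta g\ge0$ for all $\theta\in F$. If $\alpha_n\to0$ and $f_{\alpha_n}\to f$ pointwise, then $Q^fg=0$.
\end{proposition}

\begin{proof}
Let $g$ be the pointwise limit of $v_{\beta_n}$ for some sequence $\beta_n\to0$. Then $g$ is increasing and $0\le g\le K$. Multiplying (\ref{opt}) by $\alpha$ gives
\begin{equation}\label{scaled}
\alpha v_\alpha=\alpha c^{f_\alpha}+Q^{f_\alpha}v_\alpha\le\alpha c^\theta+Q^\theta v_\alpha .
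\end{equation}
We can pass to the limit in each row, by bounded convergence under (B1) and because the sums have finitely many terms under (B2). Thus $Q^\theta g\ge0$, and $U_\alpha^\theta g\ge g$ by Lemma~\ref{drift}(ii).

Given $\eps>0$, choose $b$ with $g(b)>\sup g-\eps$. For all large $n$,
\[
v_{\beta_n}(j)\ge v_{\beta_n}(b)>\sup g-\eps\ge g(j)-\eps\qquad\text{for every } j\ge b.
\]
Only finitely many states remain, so some $\beta=\beta_n$ satisfies $v_\beta\ge g-\eps$ on all of $S$. For $\alpha<\beta$, apply (\ref{res}) with $\theta=f_\alpha$:
\[
v_\alpha=U_\alpha^\theta c^\theta\ge(1-\alpha/\beta)U_\alpha^\theta v_\beta\ge(1-\alpha/\beta)(g-\eps).
\]
Hence $\liminf_{\alpha\to0}v_\alpha\ge g$. For a given $i$, a diagonal argument allows us to choose $\beta_n$ with $g(i)=\limsup_{\alpha\to0}v_\alpha(i)$, so the limit exists. The last assertion follows from the equality in (\ref{scaled}), since for each $i$ we have $f_{\alpha_n}(i)=f(i)$ for large $n$.
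\end{proof}

From now on fix $\alpha_n\to0$ in $(0,1)$ and $f\in F$ with $f_{\alpha_n}\to f$, and put $\bar g=\sup g$. By a \emph{class} of $\theta\in F$ we mean a positive recurrent class of its chain; an absorbing state counts as one. The stationary distribution of a class $C$ is denoted by $p_C$. The bounded submartingale $g(x(t))$ converges almost surely, so $g$ has a constant value $g_C$ on every class $C$ of every $\theta\in F$.

The next step applies the argument of~\cite{sen89} inside one class.

\begin{proposition}\label{class}
If $C$ is a class of $f$, then $p_Cc^f\le J_c(j,f)\le g_C$ for all $j\in C$.
\end{proposition}

\begin{proof}
Fix $b\in C$. By monotonicity, $J_{\alpha_n}^*$ attains its minimum over $C$ in the finite set $\{b\}\cup\{j\in C:j\not\ge b\}$. Along a subsequence the minimizer is a fixed state $s$, and $h_n=J_{\alpha_n}^*-J_{\alpha_n}^*(s)$ converges pointwise to an increasing function $h:S\to[-\infty,\infty]$. We have $h_n\ge0$ on $C$ and $h(s)=0$. For each $j\in S$ and all large $n$, (\ref{opt}) gives
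\begin{equation}\label{rel}
c^f(j)+\sum_{k\ne j}q(k|j,f(j))\,h_n(k)=v_{\alpha_n}(j)+q_j(f(j))\,h_n(j).
\end{equation}
If $j\in C$ and $h(j)<\infty$, Fatou's lemma shows that $h$ is finite at every successor of $j$ under $f$, and that $c^f(j)+Q^fh(j)\le g_C$. By irreducibility this holds throughout $C$. Lemma~\ref{drift}(i) now gives $J_c(j,f)\le g_C$. The other inequality follows from Fatou's lemma, since $P_t^f(j,\cdot)\to p_C$.
\end{proof}

The policy $f$ itself may be far from optimal, as Section 5 will show. The following estimate allows us to change a policy outside a finite set.

\begin{proposition}\label{patch}
Let $D\subset S$ be finite, $\theta\in F$, $M\ge\bar g$, and $u:S\to[0,\infty)$ with $Q^\theta u$ finite. Assume that

(a) $c^\theta+Q^\theta u\le M$ outside $D$;

(b) $Q^\theta g=0$ on $D$;

(c) every class of $\theta$ that meets $D$ is contained in $D$, and $\theta=f$ on it.

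\noindent Then
\[
J_c(i,\theta)\le g(i)+E_i^\theta\big[M-g(x(\tau_D));\ \tau_D<\infty\big],\qquad i\in S.
\]
\end{proposition}

\begin{proof}
On $D$ put $w=c^\theta+Q^\theta u$ and $\hat g=g$. Outside $D$ put $w=\hat g=M$. Both functions are bounded, and Lemma~\ref{drift}(i) gives $J_c(i,\theta)\le\limsup_{t\to\infty}P_t^\theta w(i)$. Since $w-\hat g$ vanishes outside the finite set $D$, condition (c) gives
\[
\lim_{t\to\infty}P_t^\theta(w-\hat g)(i)=\sum_{C\subseteq D}P_i^\theta(\text{the process enters }C)\;p_C(w-g),
\]
where the sum is over classes of $\theta$. Each such $C$ is finite and is also a class of $f$. Thus $p_CQ^\theta u=0$, and $p_Cw=p_Cc^f\le g_C$ by Proposition~\ref{class}. It follows that $J_c(i,\theta)\le\limsup_{t\to\infty}P_t^\theta\hat g(i)$. Finally,
\[
\hat g(x(t))\le g(x(t\wedge\tau_D))+\big(M-g(x(\tau_D))\big)1\{\tau_D<\infty\},
\]
and the first term on the right has expectation $g(i)$ by (b).
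\end{proof}

\begin{proposition}\label{infinite}
If (B2) holds and $f$ has an infinite class, then $J_c(\cdot,f)\le g$.
\end{proposition}

\begin{proof}
Let $C$ be that class, and take $s$, $h_n$ and $h$ from the proof of Proposition~\ref{class}. Because the order is ray-like, every state lies below some state of $C$. Hence $h<\infty$ on $S$ and $g_C=\bar g$.

Let $B=\{h>-\infty\}$. Since $h(j)\ge0$ for $j\ge s$, the set $D=S\setminus B$ is finite and $h$ is bounded below on $B$. For $j\in B$ we have $v_{\alpha_n}(j)-v_{\alpha_n}(s)=\alpha_nh_n(j)\to0$, so $g=\bar g$ on $B$.

For $j\in B$ the right side of (\ref{rel}) has a finite limit. The left side has finitely many terms, none of which tends to $+\infty$. Therefore every successor of $j$ under $f$ belongs to $B$, and $c^f+Q^fh=\bar g$ on $B$. Apply Proposition~\ref{patch} with $\theta=f$, $M=\bar g$, $u=h-\inf_Bh$ on $B$ and $u=0$ on $D$. Condition (c) holds because $B$ is closed, and the error term vanishes because $g=\bar g$ on $B$.
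\end{proof}

We now come to the alternative mentioned in the introduction. Excluding loss of mass at infinity is the idea of Borkar's near-monotone condition~\cite{borkar}, which is a hypothesis on the cost. Here the test is applied to $v_1=J_1^*$, and we shall be able to handle both outcomes. Let $R$ be the union of the classes of $f$.

\begin{proposition}\label{tight}
Suppose that $v_1(b)>\bar g$ for some $b\in S$. Then:

(i) $f$ has at least one class and only finitely many, and $g$ attains its supremum.

(ii) There is $\theta^*\in F$ such that $\theta^*=f$ on $R$, $Q^{\theta^*}g=0$ on $S$, and under $\theta^*$ the process enters $R$ almost surely from every state.
\end{proposition}

\begin{proof}
Put $\kappa=v_1(b)$. The set $D_0=\{v_1<\kappa\}$ is finite. Fix $i\in S$ and let $\mu_n=U_{\alpha_n}^{f_{\alpha_n}}(i,\cdot)$. Along a subsequence, $\mu_n$ converges pointwise to a measure $\mu$ of total mass $1-m$. We claim that $m=0$ and $\mu(R)=1$.

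Write $V_n=U_1^{f_{\alpha_n}}$ and $V=U_1^f$. For each finite $D$ and all large $n$, the chains of $f_{\alpha_n}$ and $f$ have the same law up to $\tau_D$. Letting $D$ increase to $S$, we get $\liminf_nV_n\ge V$ entrywise. By (\ref{res}),
\begin{equation}\label{sub}
\mu_n\ge(1-\alpha_n)\mu_nV_n .
\end{equation}
Fatou's lemma gives $\mu\ge\mu V$. Both sides have the same mass, so $\mu=\mu V$. Hence $e^{-t}\mu P_t^f=\int_t^\infty e^{-s}\mu P_s^f\,ds$, and differentiation shows that $\mu P_t^f=\mu$ for all $t$. A finite invariant measure is concentrated on $R$. Invariance also gives $\mu c^f=\mu U_\alpha^fc^f\ge\mu v_\alpha$ for all $\alpha$, so that
\begin{equation}\label{cg}
\mu c^f\ge\mu g .
\end{equation}

Let $w_n=V_nc^{f_{\alpha_n}}$. Then $w_n\ge v_1\ge\kappa$ outside $D_0$, and $\liminf_nw_n\ge Vc^f$. For every finite $D\supseteq D_0$, (\ref{sub}) yields
\[
v_{\alpha_n}(i)=\mu_nc^{f_{\alpha_n}}\ge(1-\alpha_n)\Big[\sum_{j\in D}\mu_n(j)w_n(j)+\kappa\big(1-\mu_n(D)\big)\Big].
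\]
Let $n\to\infty$ and then let $D$ increase to $S$. Using $\mu V=\mu$ and (\ref{cg}), we obtain
\begin{equation}\label{low}
g(i)\ge\mu g+\kappa m .
\end{equation}
On the other hand $g(i)\le\mu_ng$, and Fatou's lemma applied to $\bar g-g$ gives
\begin{equation}\label{up}
g(i)\le\mu g+\bar g\,m .
\end{equation}
Since $\kappa>\bar g$, (\ref{low}) and (\ref{up}) force $m=0$. This proves the claim.

Every class $C$ of $f$ satisfies $p_Cv_1\le p_CVc^f=p_Cc^f\le\bar g<\kappa$, and so meets $D_0$. Thus there are finitely many classes, and there is at least one because $\mu(R)=1$. By (\ref{up}), $g(i)\le\max_Cg_C$. As $i$ was arbitrary, (i) follows.

For (ii), note that the probability of entering $R$ from $i$ under $f_{\alpha_n}$ is at least $\mu_n(R)$, which tends to $1$ along the subsequence. So the supremum over policies of this probability is $1$ from every state. We use the following theorem of Ornstein~\cite{orn} (see also~\cite{kmst}). In a discrete-time decision process with countably many states, for every target set and every $\delta>0$, there is one deterministic stationary policy whose probability of reaching the target is within $\delta$ of the supremum from every initial state. Applied to the embedded jump chain, it gives $\theta_0\in F$ under which $R$ is entered with probability at least $1/2$ from every state. By L\'evy's zero--one law this probability is $1$.

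The set $S^+=\{g=\bar g\}$ is nonempty by (i), so its complement is finite. It is closed under every action, because $Q^\theta g\ge0$ for all $\theta\in F$. Let $\theta^*=\theta_0$ on $S^+\setminus R$ and $\theta^*=f$ elsewhere. Then $Q^{\theta^*}g=0$. From $S^+$ the process enters $R$ almost surely. In the finite set $S\setminus S^+$ it follows $f$, so almost surely it either leaves this set or enters a class of $f$.
\end{proof}

{\bf Proof of Theorem~\ref{main}:} By (\ref{abel}) and Proposition~\ref{limit}, $g\le J_c^*\le\inf_{\theta\in F}J_c(\cdot,\theta)$. It remains to find stationary policies whose costs approach or equal $g$.

\emph{Case 1: $v_1\le\bar g$ on $S$.} Let $\eps>0$, or let $\eps=0$ if $g$ attains its supremum. The set $D=\{g<\bar g-\eps\}$ is finite. Let $\theta=f$ on $D$ and $\theta=f_1$ outside $D$, where $f_1$ is the optimal policy for the discount factor $1$. By (\ref{opt}), $c^\theta+Q^\theta J_1^*=v_1\le\bar g$ outside $D$. Since $g$ is constant on classes, a class of $\theta$ that meets $D$ lies in $D$. Proposition~\ref{patch}, with $u=J_1^*$ and $M=\bar g$, gives $J_c(\cdot,\theta)\le g+\eps$. All assertions follow in this case.

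\emph{Case 2: $v_1(b)>\bar g$ for some $b$, and (B1) holds.} Take $\theta^*$ from Proposition~\ref{tight}, and let $\sigma$ be the entrance time of $R$. For $j\in R$ put $a_T(j)=T^{-1}E_j^f\int_0^Tc^f(x(t))\,dt\le K$. The strong Markov property gives
\[
\frac1TE_i^{\theta^*}\int_0^Tc^{\theta^*}(x(t))\,dt\le K\,E_i^{\theta^*}\Big[\frac{\sigma\wedge T}{T}\Big]+E_i^{\theta^*}\big[a_T(x(\sigma))\big].
\]
The first term tends to $0$. By the reverse Fatou lemma, Proposition~\ref{class} and optional stopping,
\[
J_c(i,\theta^*)\le E_i^{\theta^*}[g(x(\sigma))]=g(i).
\]
Thus $\theta^*$ is optimal, and again all assertions follow.

\emph{Case 3: $v_1(b)>\bar g$ for some $b$, and (B2) holds.} Only (i) has to be proved. If $R$ is infinite, one of the finitely many classes of $f$ is infinite, and Proposition~\ref{infinite} applies.

Suppose that $R$ is finite, and fix $i$ and $\eps>0$. Under $\theta^*$ the process almost surely visits only finitely many states. So there is a finite set $D\supseteq R\cup\{i\}$ with $P_i^{\theta^*}(\tau_D<\infty)\le\eps$. Enlarge $D$ by adding, for each of its states, a finite path of the $\theta^*$-chain from that state to $R$. Let $\theta=\theta^*$ on $D$ and $\theta=d$ outside $D$. Under $\theta$ the closed set $R$ is accessible from every state of $D$, so the classes of $\theta$ that meet $D$ lie in $R$. Proposition~\ref{patch}, with $u=r$ and $M=K$, gives $J_c(i,\theta)\le g(i)+K\eps$. $\hfill\square$

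\section{Necessity of the Conditions}

We first construct one family of models, and then transfer it to any order that is not ray-like. In the absence of monotonicity, the failure of stationary policies is classical~\cite{ross}, and so is a gap between the limit of the values and the long-run value~\cite{ms}. What has to be arranged here is that the states are ranked in the same prescribed way for every discount factor.

Let $0<\gamma_1\le\gamma_2\le\cdots$ tend to $1/2$. Let $\rho\in\{2,1/3\}$, and put
\[
\ell_n=\frac{n^{-\rho}}{24},\qquad \eta_n=\ell_n^2\,2^{-n}.
\]
The model $\mathcal M(\gamma,\rho)$ has states $1,2,\dots$ and two absorbing states $\bot$ and $\top$, whose cost rates are $0$ and $1$ respectively. There are two actions in state $n$.
\begin{itemize}
\item \emph{Wait.} The cost rate is $\gamma_n$, and the process jumps to $\top$ at rate $\eta_n$.
\item \emph{Move.} The cost rate is $1$, and a jump occurs at rate $2^{-n}$. It leads to $n+1$ with probability $\gamma_n/\gamma_{n+1}$, and to $\bot$ otherwise.
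\end{itemize}

\begin{proposition}\label{family}
In $\mathcal M(\gamma,\rho)$ the following hold for all $n\ge1$ and $\alpha>0$.

(i) $\gamma_n\le v_\alpha(n)\le\gamma_n+3\ell_n$, and $v_\alpha(n)\to\gamma_n$ as $\alpha\to0$.

(ii) If $\gamma_n=\gamma_{n+1}$, then $v_\alpha(n)\ge v_\alpha(n+1)$.

(iii) $\inf_{\theta\in F}J_c(n,\theta)=2\gamma_n$.

(iv) $J_c^*(n)=\gamma_n$ if $\rho=2$, and $J_c^*(n)=2\gamma_n$ if $\rho=1/3$.
\end{proposition}

\begin{proof}
Equation (\ref{dcoe}) becomes
\begin{equation}\label{two}
v_\alpha(n)=\min\left\{\frac{\alpha\gamma_n+\eta_n}{\alpha+\eta_n},\ \frac{\alpha+2^{-n}(\gamma_n/\gamma_{n+1})v_\alpha(n+1)}{\alpha+2^{-n}}\right\}.
\end{equation}

(i) Put $\gamma_\bot=0$ and $\gamma_\top=1$. Then $Q^\theta\gamma\ge0$ and $c^\theta\ge\gamma$ for all $\theta\in F$, so $u_n:=v_\alpha(n)-\gamma_n\ge0$. By (\ref{two}),
\[
u_n\le\eta_n/\alpha\qquad\text{and}\qquad u_n\le\alpha2^n+u_{n+1}.
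\]
Let $N\ge n$ be the first index with $\alpha2^N\ge\ell_N$. The first bound gives $u_N\le\ell_N$. If $N>n$, the second gives $u_n\le\alpha2^N+\ell_N\le3\ell_{N-1}$. In either case $u_n\le3\ell_n$. As $\alpha\to0$ we have $N\to\infty$, so $u_n\to0$.

(ii) Since $\eta_n\ge\eta_{n+1}$, the first entry of (\ref{two}) is at least the corresponding entry for $n+1$. The second entry is a convex combination of $1$ and $v_\alpha(n+1)\le1$. Both are therefore at least $v_\alpha(n+1)$.

(iii) The function with values $2\gamma_k$ at $k$, $0$ at $\bot$ and $1$ at $\top$ is at most $1$ and has nonnegative drift under both actions. Hence
\begin{equation}\label{surv}
P_n^\pi(x(t)\ne\bot)\ge2\gamma_n,\qquad \pi\in\Pi,\ t\ge0.
\end{equation}
Under $\theta\in F$, a path that avoids $\bot$ almost surely either moves forever or ends in $\top$, so its cost rate is eventually $1$. Thus $J_c(n,\theta)\ge2\gamma_n$. The policy that always moves has cost $\prod_{k\ge n}\gamma_k/\gamma_{k+1}=2\gamma_n$.

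(iv) Let $\rho=2$. Consider the randomized policy that moves in states $k<N$, and in states $k\ge N$ gives probability $\ell_k$ to moving. From $k\ge N$, the next state is $\top$ with probability at most $\eta_k/(\ell_k2^{-k})=\ell_k$. The probability of never being absorbed is at most $2\gamma_n$, and on this event the cost rate tends to $1/2$. The average cost is therefore at most $\gamma_n+\sum_{k\ge N}\ell_k$. Let $N\to\infty$, and use (i) and (\ref{abel}) for the reverse inequality.

Now let $\rho=1/3$ and fix $\pi\in\Pi$. Let
\[
w_k=\int_0^\infty P_n^\pi(x(t)=k)\,\pi_t(\text{wait}\,|\,k)\,dt,\qquad W_m=\sum_{k\le m}w_k .
\]
The probability of entering $\top$ is $\sum_k\eta_kw_k\le1$. Since $\eta_{k+1}\le\eta_k/2$, it follows that $\sum_m\eta_mW_m\le2$. Put $T_m=\ell_m2^m$, which tends to infinity. Because $\sum_m\eta_mT_m=\sum_m\ell_m^3=\infty$, we have $W_m/T_m\to0$ along a subsequence.

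For $m\ge n$, the process enters $m+1$ by time $T_m$ with probability at most $2^{-m}T_m=\ell_m$. The expected time spent waiting during $[0,T_m]$ is thus at most $W_m+\ell_mT_m$. The cost rate is $1$ except while waiting and at $\bot$. By (\ref{surv}), the expected cost over $[0,T_m]$ is at least $2\gamma_nT_m-W_m-\ell_mT_m$. Hence $J_c(n,\pi)\ge2\gamma_n$, and (iii) gives $J_c^*(n)=2\gamma_n$.
\end{proof}

We need two choices of $\gamma$. In each, the states are listed as $z_k$, $k\in\N\cup\{\infty\}$.

\emph{Descending version.} Take $\gamma_n=1/2$ for all $n$, and put $z_0=\top$, $z_n=n$ and $z_\infty=\bot$. By Proposition~\ref{family}(ii), $v_\alpha(z_k)$ is decreasing in $k$. No jump leads to $z_\infty$.

\emph{Ascending version.} For $m\ge0$ let $G_m=\{n:8^m\le n<8^{m+1}\}$, and take $\gamma_n=\frac12-2^{-m-2}$ on $G_m$. For $n\in G_m$ we have $3\ell_n\le2^{-m-3}$. Hence, for $n'\in G_{m+1}$,
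\[
v_\alpha(n)\le\gamma_n+2^{-m-3}=\gamma_{n'}\le v_\alpha(n').
\]
Put $z_0=\bot$ and $z_\infty=\top$. Let $z_1,z_2,\dots$ run through $G_0$ in decreasing order, then through $G_1$ in decreasing order, and so on. By the last display and Proposition~\ref{family}(ii), $v_\alpha(z_k)$ is increasing in $k$.

\medskip
{\bf Proof of Theorem~\ref{char}:} Theorem~\ref{main} shows that (a) implies (b), (c) and (d). Suppose that (a) fails, so that for some $y\in S$ the set $\{j:j\not\ge y\}$ is infinite. By Ramsey's theorem this set contains distinct states $y_0,y_1,\dots$ such that one of the following holds. We use the convention $\min\emptyset=\infty$.
\begin{itemize}
\item $y_k\le y_l$ whenever $k<l$. Put $y_\infty=y$ and $\phi(s)=\min\{k\in\N:s\le y_k\}$. Then $\phi$ is increasing, and $\phi(y_k)=k$ for all $k\in\N\cup\{\infty\}$. Use the ascending version.
\item $y_k\not\le y_l$ whenever $k<l$. Put $\phi(s)=\min\{k\in\N:y_k\le s\}$. Then $\phi$ is decreasing, and $\phi(y_k)=k$ for all $k\in\N$. Use the descending version.
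\end{itemize}
Define a model on $S$ by giving $s$ the actions, costs and rates of $z_{\phi(s)}$, with each jump to $z_l$ replaced by a jump to $y_l$. The function $s\mapsto v_\alpha(z_{\phi(s)})/\alpha$ is a bounded solution of (\ref{dcoe}) for this model. Since the rates are bounded, the right side of (\ref{dcoe}) is a contraction in the supremum norm, so this function is $J_\alpha^*$. It is increasing in both cases, and the model is monotone.

The states $y_k$ form a closed set, on which the process is a copy of $\mathcal M(\gamma,\rho)$. Proposition~\ref{family} shows that (b) fails for $\rho=2$ and that (c) fails for $\rho=1/3$, each by a factor of $2$. Since $J_c^*$ attains its supremum $1$ at the copy of $\top$, (d) also fails for $\rho=2$. $\hfill\square$

\medskip
The next example concerns unbounded costs. It also shows that a finite mean emptying time does not replace the assumptions on the cost.

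\medskip
{\bf Example 1.} Let $S=\N$, with $0$ absorbing and free of cost. In state $k\ge1$, the action \emph{stop} has cost rate $1$ and no jumps. The action \emph{go} has cost rate $2^k$, and jumps to $k+1$ and to $0$ at rate $1/2$ each. Always going reaches $0$ in mean time $2$. Iteration of (\ref{dcoe}) shows that the model is monotone, and (B2) holds with $r=0$ and $K=1$.

From $k$, a stationary policy that first stops at $m\ge k$ has average cost $2^{k-m}$. One that never stops has expected cost rate $2^k$ at all times. Thus $J_c^*=0$, while $\sup_kJ_c(k,\theta)\ge1$ for every $\theta\in F$. Parts (ii) and (iii) of Theorem~\ref{main} do not extend to (B2).

Now remove the action \emph{stop}, and let the cost rate in $k\ge1$ be $2^kb_k$ with $b_k\in\{1,2\}$. This rate is increasing in $k$, and so is
\[
v_\alpha(k)=\alpha\sum_{n\ge0}\frac{2^kb_{k+n}}{(1+\alpha)^{n+1}} .
\]
If $b$ alternates between $1$ and $2$ on blocks of sufficiently fast growing length, these Abel means do not converge as $\alpha\to0$. So (\ref{weak}) cannot be removed from (B2).

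\medskip
Finally, the difficulty with vector states disappears when the controller cannot keep the system small, as with uncontrolled Poisson arrivals to every buffer. This is a short consequence of a known argument: Hern\'andez-Lerma and Lasserre obtained the ACOI on a subset of the states (see~\cite[Remark 3.2]{yu}), and here monotonicity makes the subset equal to $S$. Assumption B is not needed.

\begin{proposition}\label{open}
Let $S$ have a least element $0$, and let the model be monotone. Suppose that for every $\theta\in F$ and $i\in S$, some $j\ge i$ is accessible from $0$ under $\theta$. Then $J_c^*$ is a finite or infinite constant, and an optimal stationary policy exists.
\end{proposition}

\begin{proof}
Let $g_0=\liminf_{\alpha\to0}v_\alpha(0)$. By (\ref{abel}) and monotonicity, $J_c^*\ge g_0$, so we may assume $g_0<\infty$. Choose $\alpha_n\to0$ such that $v_{\alpha_n}(0)\to g_0$, $f_{\alpha_n}\to f$, and $h_n=J_{\alpha_n}^*-J_{\alpha_n}^*(0)$ converges pointwise to an increasing $h:S\to[0,\infty]$. For each $j$ and large $n$,
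\[
c^f(j)+\sum_{k\ne j}q(k|j,f(j))h_n(k)=v_{\alpha_n}(0)+\big(\alpha_n+q_j(f(j))\big)h_n(j).
\]
By Fatou's lemma, $\{h<\infty\}$ is closed under $f$, and $c^f+Q^fh\le g_0$ on it. This set contains $0$, and with any state it contains all smaller ones. It therefore equals $S$, and Lemma~\ref{drift}(i) gives $J_c(\cdot,f)\le g_0$.
\end{proof}

\section{A Queueing Example}

{\bf Example 2.} A queue whose jobs generate further jobs. The state $i\in\N$ is the number of jobs present, and in every state the controller selects a mode $a$ from a finite set $A$. In mode $a$, batches of size $k\ge1$ arrive from outside at rate $\lambda_k(a)$, and each job present generates such batches at rate $\nu_k(a)$. These rates may be zero, so admission control is included. We assume that $\sum_kk(\lambda_k(a)+\nu_k(a))<\infty$. Jobs depart one at a time at an arbitrary finite rate $\mu(i,a)$, with $\mu(0,a)=0$. In particular, service may slow down under congestion. The cost rate $c(i,a)$ is bounded and increasing in $i$. A typical choice is an operating cost plus a penalty while the queue exceeds a target level. No condition is placed on the load.

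\begin{proposition}
All conclusions of Theorem~\ref{main} hold for Example 2.
\end{proposition}

\begin{proof}
Under every mode the drift of the function $i+1$ is at most a constant multiple of $i+1$, so the model is nonexplosive~\cite[Chapter 2]{ghl}. Condition (B1) holds, and it remains to prove monotonicity.

Fix $\alpha$ and $i\le j$. Consider a chain $(X,Y)$ on $\{(x,y):x\le y\}$, started at $(i,j)$, in which both coordinates use the mode $a=f_\alpha(y)$. A batch of size $k$ joins both queues at rate $\lambda_k(a)+x\nu_k(a)$, and joins only the second at rate $(y-x)\nu_k(a)$. Departures occur separately, at rates $\mu(x,a)$ and $\mu(y,a)$, when $x<y$, and simultaneously when $x=y$. Then $Y$ is the chain of $f_\alpha$, and the pair is nonexplosive because $X\le Y$. Apply Dynkin's formula to the bounded process $e^{-\alpha t}J_\alpha^*(X(t))$ and use the inequality in (\ref{opt}). This gives
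\[
J_\alpha^*(i)\le E\int_0^\infty e^{-\alpha t}c\big(X(t),f_\alpha(Y(t))\big)\,dt
\le E\int_0^\infty e^{-\alpha t}c\big(Y(t),f_\alpha(Y(t))\big)\,dt=J_\alpha^*(j).\qedhere
\]
\end{proof}

One special case can be solved explicitly. There are no outside arrivals, and each job generates single jobs at rate $1$. Let $A=\{1,2\}$ and
\[
\mu(i,a)=i\mu_a,\qquad 0<\mu_1<\mu_2\le1,\qquad c(i,a)=a\cdot1\{i\ge1\}.
\]
Under $\theta\in F$ the queue is a birth and death process, which either empties or tends to infinity. With $\Gamma_0=1$ and $\Gamma_k=\mu_{\theta(1)}\cdots\mu_{\theta(k)}$, the probability that it never empties is
\[
s_\theta(i)=\sum_{k<i}\Gamma_k\Big/\sum_{k\ge0}\Gamma_k\ \ge\ 1-\mu_2^{\,i},
\]
and $J_c(i,\theta)\ge s_\theta(i)$. The policy that uses mode $2$ up to level $N$ and mode $1$ above it has average cost $s_\theta(i)$, which tends to $1-\mu_2^{\,i}$ as $N\to\infty$. By Theorem~\ref{main}(i),
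\[
J_c^*(i)=1-\mu_2^{\,i}.
\]

{\bf Remark 1:} If $\mu_2<1$, the supremum of $J_c^*$ is not attained, and no stationary policy is optimal. Indeed, a policy that uses mode $1$ in some nonempty state has $s_\theta(1)>1-\mu_2$, while always using mode $2$ costs $2J_c^*$. The equation $Q^fg=0$ forces mode $2$ in every nonempty state. So the limit of the discounted optimal policies costs exactly twice the optimum, whereas under the hypotheses of~\cite{cx} such a limit is optimal.

{\bf Remark 2:} If $\mu_2=1$, then $J_c^*=0$ and Theorem~\ref{main}(iii) applies. Under every $\theta\in F$, the mean emptying time from state $1$ is at least $\sum_{k\ge1}1/(k\Gamma_k)=\infty$. By Lemma~\ref{drift}(i), the ACOI $\min_a\{c(i,a)+\sum_jq(j|i,a)h(j)\}\le0$ has no finite solution $h$ that is bounded below. Moreover, the emptying time from $i$ stochastically dominates a sum of independent exponential times with rates $2,4,\dots,2i$. Hence $\sup_iv_\alpha(i)\ge1$ for every $\alpha$, and the convergence $v_\alpha\to0$ is not uniform. Theorem~\ref{main} therefore cannot be obtained from conditions that yield such a solution of the ACOI, or from conditions that yield uniform convergence.

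\end{document}
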